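# Counting the Minimal I-maps of Asymmetric Graphoid Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a graphoid, an ordering of the variables determines exactly one minimal I-map. Vantaggi extended the ordering method to asymmetric graphoids (a-graphoids) and L-separation. We determine how much of this uniqueness survives when the variables are logically independent.

We construct, for every $n\ge 6$, an a-graphoid on $n$ variables with $3^{\lfloor n^2/12\rfloor}$ minimal I-maps compatible with one ordering, none of which is subsumed by any other I-map. It is induced by a coherent conditional probability. The exponent is asymptotically sharp: no a-graphoid has more than $3^{n^2/12+o(n^2)}$ minimal I-maps, even over all orderings. The proof rests on an exact description of the I-maps compatible with an ordering. If reverse weak union is not required, the maximum rises to $2^{n^2/2-o(n^2)}$.

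**Keywords**

conditional independence models, asymmetric graphoid, L-separation, minimal I-map, coherent conditional probability, enumeration

## 1 Introduction

The usual way of turning an independence model into a directed acyclic graph is to order the variables and to give each one, as parents, a minimal set of predecessors that screens it off from the other predecessors. For a graphoid this yields the only minimal I-map compatible with the ordering [14, 20]. So there are at most $n!$ minimal I-maps, and a search over orderings meets all of them.

When events of probability zero are allowed as conditions, independence need not be symmetric. This happens for the cs-independence of Coletti and Scozzafava [6, 17], for which Vantaggi introduced the L-separation criterion [18]. An asymmetric criterion of the same kind is used for epistemic irrelevance by Moral [13] and by De Bock and de Cooman [9]. In [19], Vantaggi showed that a cs-independence model may have no perfect map, defined minimal I-maps for L-separation, and proposed a construction that assigns an I-map to each ordering of an a-graphoid.

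It is natural to ask whether such a construction can be made canonical and exhaustive, as it is for graphoids. We show that it cannot be made exhaustive, and we find the exact order of the obstruction in the exponent. Throughout, the variables are logically independent.

In Section 4 we prove that the I-maps of an a-graphoid compatible with an ordering are the graphs that contain certain arrows and join certain pairs of vertices by directed paths. Every family of this form arises from a coherent conditional probability.

Section 5 contains the main result: the largest number of minimal I-maps of an a-graphoid on $n$ variables is
$$3^{\,n^2/12+o(n^2)}.$$
The answer is the same whether we fix the ordering or allow all orderings. It is also the same if we count only the maximal sets of statements that an I-map can represent. Thus, in the worst case, any rule that returns one graph per ordering finds a fraction at most $3^{-n^2/12+o(n^2)}$ of these best representations.

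In Section 6 we show that the upper bound depends on reverse weak union. A cs-independence model with all the other a-graphoid properties can have $2^{n^2/2-o(n^2)}$ minimal I-maps for one ordering, while only $2^{n(n-1)/2}$ graphs are compatible with an ordering.

We know of no earlier estimate of the number of minimal I-maps in the asymmetric setting. The closest work in method is the count of maximal triangle-free graphs by Balogh and Petříčková [3]. We borrow their plan of combining containers, triangle removal and a bound of Moon–Moser type [12], and our example resembles the folklore construction recalled there. The new difficulty is that an arrow may be needed because of a long path, whereas a triangle is a local object. To handle it we also use ideas from the study of distance and reachability preservers [1, 4, 7].

## 2 Independence models and coherent conditional probabilities

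Let $V=[n]=\{1,\dots,n\}$ index the variables. A *statement* is a triple $(U,W|S)$ of pairwise disjoint subsets of $V$, read "$X_U$ is independent of $X_W$ given $X_S$". A *model* is a set of statements. By convention it contains all those with $U$ or $W$ empty. We omit the braces around single vertices.

**Definition 1** *An a-graphoid is a model closed under the following rules and their reverses:*

- *decomposition:* $(U,W\cup Z|S)\Rightarrow(U,W|S)$;
- *weak union:* $(U,W\cup Z|S)\Rightarrow(U,W|Z\cup S)$;
- *contraction:* $(U,W|S)\ \&\ (U,Z|W\cup S)\Rightarrow(U,W\cup Z|S)$;
- *intersection:* $(U,W|Z\cup S)\ \&\ (U,Z|W\cup S)\Rightarrow(U,W\cup Z|S)$.

*The reverse of a rule is obtained by exchanging the first two entries of each of its statements.*

A graphoid is an a-graphoid that is also symmetric. Decomposition and weak union together give
$$(U,W|S)\Rightarrow(U,W'|S')\qquad\text{if } S\subseteq S' \text{ and } W'\cup S'\subseteq W\cup S. \tag{1}$$

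A conditional probability on a finite set $\Omega$ assigns to each nonempty event $H$ a probability $P(\cdot|H)$, with $P(H|H)=1$ and $P(EA|H)=P(E|H)P(A|EH)$ whenever $EH\ne\emptyset$. We use cs-independence through the following characterization ([17]; see also [19, Definition 2 and Theorem 2]).

Let $A$ and $B$ be logically independent given $C$. Then $A$ is cs-independent of $B$ given $C$ if and only if $P(A|BC)$ and $P(A|B^cC)$ have a common value $p$ and one of these conditions holds:

(a) $0<p<1$;

(b) $p=0$, and $P(B|C)$, $P(B|AC)$ are both $0$, both $1$, or both strictly between $0$ and $1$;

(c) $p=1$, and the condition in (b) on $P(B|C)$, $P(B|AC)$ holds with $A^c$ in place of $A$.

The *cs-independence model* of $P$ consists of the statements $(U,W|S)$ for which this holds for all events $A=(X_U=x_U)$, $B=(X_W=x_W)$ and $C=(X_S=x_S)$.

All our examples come from one construction. Graphoid properties are delicate in the presence of null events [8], so we verify them directly.

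**Lemma 1** *For each $u\in V$ let $f_u$ be a function from the subsets of $V\setminus u$ to the nonnegative integers. There is a conditional probability on $\{0,1,2\}^V$ whose cs-independence model is*
$$\mathcal M_f=\{(U,W|S): f_u(N)=f_u(N\setminus W)\text{ for all }u\in U\text{ and }N\subseteq W\cup S\}.$$
*This model satisfies all the a-graphoid rules, except possibly reverse weak union.*

**Proof:** For $x\in\{0,1,2\}^V$ put
$$N(x)=\{v:x_v=2\},\qquad \mu(x)=\prod_{u:\,x_u=1}2^{f_u(N(x))}.$$
For a nonempty event $H$, let $H^*$ be the set of its points that minimize $|N(x)|$, and define $P(E|H)=\mu(E\cap H^*)/\mu(H^*)$. If $E$ meets $H^*$ then $(EH)^*=E\cap H^*$, and otherwise both sides of the product rule vanish. Hence $P$ is a conditional probability.

Condition on the values of some of the variables, and let $N$ be the set of those that equal $2$. The remaining variables are then independent, and each remaining $X_u$ takes the values $0$ and $1$ with odds $1:2^{f_u(N)}$.

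Let $U,W$ be nonempty and let $A,B,C$ be as above. The number $P(A|C)$ is a mixture of $P(A|BC)$ and $P(A|B^cC)$. The latter is a mixture of the numbers $P(A|B'C)$, where $B'$ ranges over the other values of $X_W$. So $P(A|BC)=P(A|B^cC)$ for all $A,B,C$ if and only if $P(A|BC)$ never depends on $x_W$. By the preceding paragraph, this means $(U,W|S)\in\mathcal M_f$.

The common value is never $1$. Moreover, $P(B|C)$ and $P(B|AC)$ are both $0$ if $x_W$ has a coordinate $2$, and both lie in $(0,1)$ otherwise. So (a) or (b) holds, and the model of $P$ is $\mathcal M_f$.

The condition defining $\mathcal M_f$ is imposed separately on each $u\in U$, and it persists when $S$ shrinks. This gives reverse decomposition, reverse contraction and reverse intersection. Decomposition is immediate. For weak union, the premise gives $f_u(N)=f_u(N\setminus(W\cup Z))=f_u(N\setminus W)$. For contraction and intersection, the two premises give $f_u(N)=f_u(N\setminus Z)=f_u(N\setminus(W\cup Z))$. □

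In particular, let $R$ be any set of ordered pairs of distinct vertices, and take $f_u(N)=|\{w\in N:(u,w)\in R\}|$. We obtain the cs-independence model
$$\mathcal M_R=\{(U,W|S):R\cap(U\times W)=\emptyset\}.$$
Membership does not depend on $S$, so $\mathcal M_R$ satisfies reverse weak union as well. It is therefore an a-graphoid.

## 3 Directed acyclic graphs and L-separation

Since there are no logical constraints, the l-graphs of [19] have no boxes and are simply directed acyclic graphs on $V$. We identify a graph with its set of arrows. We write $u\mapsto v$ if there is a directed path from $u$ to $v$, possibly of length $0$. The sets of parents, ancestors and descendants of $v$ are $pa(v)$, $an(v)$ and $ds(v)$, and the last two contain $v$.

**Definition 2** [18, 19] *A path $u_1,\dots,u_m$ of distinct vertices is blocked by $S$ if, for some $1<i<m$,*

1. *$u_i\in S$ and $u_i\to u_{i-1}$, or*
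2. *$u_i$ is a collider, that is $u_{i-1}\to u_i\leftarrow u_{i+1}$, and $ds(u_i)\cap S=\emptyset$.*

*The graph $G$ represents $(U,W|S)$ if every path from $U$ to $W$ is blocked by $S$. The set of represented statements is $\mathcal M_G$.*

Unlike in d-separation, a path that follows the direction of its arrows is never blocked.

**Definition 3** *The graph $G$ is an I-map for $\mathcal M$ if $\mathcal M_G\subseteq\mathcal M$. An I-map is minimal if it ceases to be one when any arrow is deleted. It is optimal if there is no I-map $G'$ with $\mathcal M_G\subsetneq\mathcal M_{G'}$.*

Deleting arrows can only enlarge $\mathcal M_G$. Hence a subgraph of a graph that is not an I-map is not an I-map either.

We need the equivalence between the global and the local Markov property. Its proof is in the spirit of the description of asymmetric separation by closed sets in [9].

**Lemma 2** *The local statements*
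$$\bigl(v,\ V\setminus(ds(v)\cup pa(v))\ \big|\ pa(v)\bigr),\qquad v\in V,$$
*belong to $\mathcal M_G$. The graph $G$ is an I-map for an a-graphoid $\mathcal M$ if and only if they all belong to $\mathcal M$.*

**Proof:** Consider a path from $v$ to a vertex outside $ds(v)\cup pa(v)$. If its second vertex is a parent of $v$, it is blocked there. Otherwise it has a first collider, which is a descendant of $v$ and so has no descendant in $pa(v)$. This proves the first assertion and the necessity of the condition.

Conversely, suppose that the local statements belong to $\mathcal M$, and let $(U,W|S)\in\mathcal M_G$. A *move* goes from a vertex to a parent outside $S$, or to a child in $an(S)$. Let $K\supseteq U$ be the set of vertices that can be reached from $U$ by moves.

We claim that $K\cap an(W)=\emptyset$. If not, take a shortest sequence of moves from $U$ to $an(W)$ and continue it by a directed path to $W$. The vertices of the resulting path are distinct. An inner vertex with $u_i\to u_{i-1}$ was entered by a move to a parent, so it is not in $S$. A collider was entered by a move to a child, so it is in $an(S)$. Thus the path is not blocked, a contradiction.

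Put $S'=S\setminus K$. By the definition of $K$, the parents of a vertex of $K$ lie in $K\cup S'$, and its descendants avoid $S'$. By the claim they also avoid $W$. List $K$ as $k_1,\dots,k_r$, with ancestors before descendants. By (1), the local statement of $k_i$ gives
$$(k_i,W\,|\,S'\cup\{k_1,\dots,k_{i-1}\})\in\mathcal M.$$
Reverse contraction now gives $(K,W|S')$. Reverse decomposition gives $(U\cup(S\cap K),W|S')$, and reverse weak union gives $(U,W|S)$. □

For the models $\mathcal M_R$, the lemma says:
$$G\text{ is an I-map for }\mathcal M_R\iff w\in pa(u)\cup ds(u)\ \text{ for every }(u,w)\in R. \tag{2}$$

## 4 The I-maps compatible with an ordering

After renaming the variables, we may take the ordering to be $1,\dots,n$. A pair $(u,v)$ is *forward* if $u<v$, and a graph is forward if all its arrows are. Given a forward graph $G_0$ and a set $Q$ of forward pairs, called *demands*, let
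$$\mathcal I(G_0,Q)=\{G\text{ forward}:\ G\supseteq G_0,\text{ and }v\mapsto w\text{ in }G\text{ for all }(v,w)\in Q\}.$$

**Theorem 1** *For every a-graphoid there are $G_0$ and $Q$ such that its forward I-maps are exactly the members of $\mathcal I(G_0,Q)$. Conversely, every family $\mathcal I(G_0,Q)$ is the family of forward I-maps of an a-graphoid that is the cs-independence model of three-valued, logically independent variables.*

**Proof:** For the converse, take $R=Q\cup\{(v,u):(u,v)\in G_0\}$ and apply (2).

Now let $\mathcal M$ be an a-graphoid. For $u<v$, put $u\to v$ in $G_0$ if and only if $(v,u\,|\,[v-1]\setminus u)\notin\mathcal M$. Write $pa_0$ and $an_0$ for parents and ancestors in $G_0$. For $D\subseteq[v-1]$ we have
$$(v,[v-1]\setminus D\,|\,D)\in\mathcal M\iff pa_0(v)\subseteq D, \tag{3}$$
by weak union in one direction and repeated intersection in the other.

For $v<w$ put $T(v,w)=an_0(w)\setminus[v-1]$. Let $(v,w)\in Q$ if either $v\in an_0(w)$, or $v\notin an_0(w)$ and $(v,T(v,w)\,|\,[v-1])\notin\mathcal M$.

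Call a set $T\subseteq\{v+1,\dots,n\}$ *closed* (for $v$) if $pa_0(t)\subseteq T\cup[v-1]$ for all $t\in T$. In that case $T(v,t)\subseteq T$ for each $t\in T$, and in particular $v\notin an_0(t)$. We claim that, for closed $T$,
$$(v,T\,|\,[v-1])\in\mathcal M\iff (v,t)\notin Q\text{ for all }t\in T. \tag{4}$$

The implication from left to right follows by decomposition. We prove the other by induction on $|T|$, the empty set being trivial. Let $t=\max T$. If $T=T(v,t)$, the assertion is the definition of $Q$.

Otherwise let $r=\max(T\setminus T(v,t))$. The vertex $r$ has no $G_0$-child in $T$, because such a child would lie in $T(v,t)$, and then so would $r$. Nor has $t$. Hence $T\setminus r$ and $T\setminus t$ are closed, and by induction both satisfy the left side of (4).

Put $S=[v-1]\cup(T\setminus\{r,t\})$. Weak union, applied to the statement for $T\setminus t$, gives $(v,r|S)$. Since $pa_0(t)\subseteq S$ and $S\cup\{v,r\}\subseteq[t-1]$, formulas (3) and (1) give $(t,r|S\cup v)$. Reverse contraction yields $(\{v,t\},r|S)$, and reverse weak union yields $(v,r|S\cup t)$. As $S\cup t=[v-1]\cup(T\setminus r)$, contraction with the statement for $T\setminus r$ gives $(v,T\,|\,[v-1])$. This proves (4).

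Finally, let $G$ be forward, and let $T_v$ be the set of vertices after $v$ that are not descendants of $v$ in $G$. By decomposition, weak union and contraction, the local statement of $v$ is equivalent to the pair
$$(v,[v-1]\setminus pa(v)\,|\,pa(v)),\qquad (v,T_v\,|\,[v-1]).$$
By (3), the first statement holds for all $v$ exactly when $G\supseteq G_0$. In that case each $T_v$ is closed. By (4), the second statement then holds for all $v$ exactly when $G$ meets all demands. Lemma 2 completes the proof. □

For a graphoid, $G_0$ is an I-map for d-separation [14, 20], and hence also for L-separation. So it is the only minimal forward I-map.

**Observation 1** At most $n(n-1)$ statements of $\mathcal M$ determine $G_0$ and $Q$, and the graph $G_0\cup Q$ is always an I-map. This repairs the construction of [19, Section 5], which as printed can fail. Indeed, take $n=2$, $R=\{(1,2)\}$ and the ordering $(1,2)$. The sets called $D_{\pi_j}$ and $W_{\pi_j}$ there are empty, so no arrow is drawn. But the empty graph represents $(1,2|\emptyset)\notin\mathcal M_R$. None of our proofs uses that construction.

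## 5 The number of minimal I-maps

### 5.1 The lower bound

**Theorem 2** *For every $n\ge6$ there is an a-graphoid, which is the cs-independence model of $n$ three-valued logically independent variables, with at least $3^{\lfloor n^2/12\rfloor}$ minimal forward I-maps $G$ that have the following property: no I-map $G'\neq G$, for any ordering, satisfies $\mathcal M_G\subseteq\mathcal M_{G'}$.*

**Proof:** Let $m$ be an integer nearest to $n/6$, and let $A$ consist of the first $n-3m\ge2$ vertices. Divide the other vertices into triples $p_j<q_j<z_j$, for $j=1,\dots,m$. Consider $\mathcal M_R$, where $R$ consists of the pairs
$$(z_j,p_j),\qquad(z_j,q_j),\qquad(a,z_j)\qquad(a\in A,\ 1\le j\le m).$$
For each $a$ and $j$ choose a vertex $\sigma(a,j)\in\{p_j,q_j,z_j\}$. Let $G$ have the arrows
$$p_j\to z_j,\qquad q_j\to z_j,\qquad a\to\sigma(a,j).$$
By (2), $G$ is a minimal I-map. There are $3^{m(n-3m)}$ choices. The integer $m(n-3m)=n^2/12-3(m-n/6)^2$ is within $3/4$ of $n^2/12$ and does not exceed it, so it equals $\lfloor n^2/12\rfloor$.

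Let $G'$ be an I-map with $\mathcal M_G\subseteq\mathcal M_{G'}$. Two vertices that are not adjacent in $G$ are separated by one of its local statements. They are therefore not adjacent in $G'$.

For distinct $a,a'\in A$ we have $(a,a'|\emptyset)\in\mathcal M_G$. So in $G'$ there is no directed path from $a$ to $a'$, and the two vertices have no common parent. Suppose that $z_j\to a$ in $G'$. By (2), $z_j$ is a parent or a descendant of $a'$, and both possibilities have just been excluded.

Hence, by (2), $a\mapsto z_j$ in $G'$ for all $a$ and $j$, along a path that avoids the rest of $A$. The adjacencies of $G$ allow only one such path, the one through $\sigma(a,j)$. Thus $G'$ contains all the arrows of $G$ on these paths.

Any other arrow of $G$ has the form $y\to z_j$, where $y\in\{p_j,q_j\}$ and $z_j$ is the only neighbour of $y$. By (2), $y$ is not isolated in $G'$, so it is adjacent to $z_j$. The direction $z_j\to y$ would give $a\mapsto y$ for $a\in A$, contrary to $(a,y|\emptyset)\in\mathcal M_G$. Therefore $G'=G$. □

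### 5.2 A lemma on private neighbours

Consider a bipartite graph with sides $C$ and $Z$. A set $J\subseteq C$ is *irredundant* if each $c\in J$ has a *private* neighbour, that is, one adjacent to no other member of $J$. The next lemma has the form of the Moon–Moser bound [12]. Its proof is a branching argument of the kind used for minimal set covers in [11].

**Lemma 3** *A bipartite graph with $\nu$ vertices in total has at most $3^{\nu/3}$ irredundant subsets of $C$.*

**Proof:** Put $\theta=3^{-1/3}<0.694$. We use induction on $\nu$, the case $\nu=0$ being trivial.

Consider a class of irredundant sets $J$ that have the same intersection $J_0$ with a given set $C_0\subseteq C$. Delete $C_0$, the neighbours of $J_0$, and the vertices of $Z$ that have no neighbour outside $C_0$. Each $J\setminus J_0$ is irredundant in the remaining graph. If at least $k\ge1$ vertices were deleted, the class has at most $\theta^k3^{\nu/3}$ members, and we give it *weight* $\theta^k$.

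It suffices to cover the irredundant sets by classes of total weight at most $1$. An isolated vertex can be deleted without changing their number, so assume there is none. In each case below we assume that the earlier ones do not apply.

1. *Some $c\in C$ has degree at least $3$.* The classes $c\notin J$ and $c\in J$ have total weight $\theta+\theta^4<1$.

2. *Some $z\in Z$ has a single neighbour $c$.* In both classes $c\notin J$ and $c\in J$, the vertices $c$ and $z$ are deleted. The total is $2\theta^2<1$.

3. *Some $c\in C$ has a single neighbour $z$.* If $c\in J$, no other neighbour of $z$ is in $J$. If $z$ has degree at least $3$, this gives the total $\theta+\theta^4<1$. If the neighbours of $z$ are $c$ and $c'$, then $J\cap\{c,c'\}$ is $\emptyset$, $\{c\}$ or $\{c'\}$. Each class deletes $c,c',z$, and the total is $3\theta^3=1$.

From now on every vertex of $C$ has degree $2$.

4. *Some $z\in Z$ has exactly two neighbours $c,c'$.* Divide according to $J\cap\{c,c'\}$. We always delete $c,c',z$. Each of $c,c'$ that belongs to $J$ removes one more neighbour, and these two neighbours are distinct if both belong to $J$. The total is $\theta^3(1+\theta)^2<0.96$.

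5. *Every vertex of $Z$ has degree at least $3$.* Let $z$ have the maximum degree $k$, let $c$ be a neighbour of $z$, and let $z'$ be the other neighbour of $c$. If $c\in J$, then $z$ or $z'$ is private for $c$. Taking for $C_0$ the neighbourhood of that private vertex, we get classes of weights $\theta^{k+2}$ and $\theta^5$. If $k\ge4$, the total with the class $c\notin J$ is at most $\theta+\theta^6+\theta^5<1$. If $k=3$, then $z$ has degree $2$ once $c$ is deleted, and we subdivide the class $c\notin J$ as in case 4. The total is $\theta^4(1+\theta)^2+2\theta^5<0.99$. □

### 5.3 The upper bound

We use two known results on undirected graphs.

*Triangle removal* [15]. For every $\varepsilon>0$ there is $\gamma>0$ such that a graph with $\nu$ vertices and at most $\gamma\nu^3$ triangles can be made triangle-free by deleting at most $\varepsilon\nu^2$ edges.

*Containers* ([2, 16] together with [10]; see [3, Theorems 2 and 3]). For every $\delta>0$ and all large $n$ there is a family $\mathcal F$ of at most $2^{\delta n^2}$ graphs on $[n]$, each with at most $(1/4+\delta)n^2$ edges, such that every triangle-free graph on $[n]$ is contained in a member of $\mathcal F$.

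**Theorem 3** *An a-graphoid on $n$ logically independent variables has at most $3^{n^2/12+o(n^2)}$ minimal I-maps. The error term does not depend on the a-graphoid.*

**Proof:** Every acyclic graph is compatible with one of the $n!=3^{o(n^2)}$ orderings. By Theorem 1, it is enough to bound the number of minimal members of a family $\mathcal I(G_0,Q)$.

Fix $\delta>0$ so small that $\eta=3\delta+\sqrt{2\delta}\le1/2$. Let $n$ be large enough, depending only on $\delta$, for two things to hold. First, the family $\mathcal F$ exists. Second, every graph with at most $3n$ vertices and at most $n^2$ triangles can be made triangle-free by deleting at most $\delta n^2$ edges. We identify undirected edges on $V$ with forward pairs.

Let $G$ be a minimal member of $\mathcal I(G_0,Q)$, and put $H=G\setminus G_0$. An arrow $e$ is *critical* for a pair $(x,y)$ if $x\mapsto y$ and every directed path from $x$ to $y$ contains $e$. By minimality, each $e\in H$ is critical for some demand. Choose one and call it $d(e)$. We shall use the following fact:

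$(*)$ If $e=(a,b)$ is critical for $(x,y)$, and $x\mapsto x'\mapsto a$ and $b\mapsto y'\mapsto y$, then $e$ is critical for $(x',y')$.

Indeed, a path from $x'$ to $y'$ avoiding $e$ would extend to one from $x$ to $y$ avoiding $e$, because the added vertices are at most $a$ or at least $b$.

*Step 1: the set $H\setminus Q$ determines $G$.* Only the pairs $(x,y)\in Q\setminus G_0$ are in doubt. Such a pair is an arrow of $G$ if and only if $G$ has no directed path of length at least $2$ from $x$ to $y$. The arrow is needed if there is no such path, and by minimality it is absent if there is one. These paths use only arrows $(x',y')$ with $y'-x'<y-x$, so $G$ is recovered by induction on $y-x$.

*Step 2: most arrows are linked to their demands by a few pairs.* We find a set $\Lambda$ of at most $2\delta n^2$ pairs $(x,y)$, all with $x\mapsto y$, such that all but at most $2\delta n^2$ arrows $e=(a,b)\in H$ satisfy
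$$(u,a)\in\Lambda\quad\text{and}\quad(b,z)\in\Lambda,\qquad\text{where }(u,z)=d(e). \tag{5}$$

Take three copies $V^1,V^2,V^3$ of $V$. For each $e=(a,b)\in H$, with $d(e)=(u,z)$, draw the triangle $u^1a^2b^3$. By $(*)$, $e$ is critical for $(u,b)$, so it is the last arrow of every directed path from $u$ to $b$. Hence the side $u^1b^3$ determines $e$. So, obviously, does the side $a^2b^3$.

Now let $x^1y^2t^3$ be any triangle of the resulting graph. Then $x\mapsto y\to t$ in $G$, so $(y,t)$ is the arrow determined by the side $x^1t^3$. Thus there are at most $n^2$ triangles, and some set $Y$ of at most $\delta n^2$ edges meets all of them.

Put $\Lambda_1=\{(x,y):x^1y^2\in Y\}$. If $(u,a)\notin\Lambda_1$, then $Y$ contains one of the two sides that determine $e$. This happens for at most $\delta n^2$ arrows $e$. The same argument with all arrows reversed gives a set $\Lambda_2$ for the pairs $(b,z)$. Take $\Lambda=\Lambda_1\cup\Lambda_2$.

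*Step 3: at most $\sqrt{2\delta}\,n^2$ arrows are critical for pairs in $\Lambda$.* This is the $O(n\sqrt p)$ bound for preservers of $p$ pairs [7], and we include the short argument.

Assign each such arrow to one pair of $\Lambda$ for which it is critical, and let the $i$-th pair receive $\ell_i$ arrows. These lie on a common directed path. Take two of them, $e=(a,b)$ and $e'=(a',b')$, with $e$ before or equal to $e'$. By $(*)$, both are critical for $(a,b')$. So they are the first and the last arrow of every directed path from $a$ to $b'$, and the pair $(a,b')$ determines them. Hence
$$\sum_i\frac{\ell_i(\ell_i+1)}2\le\binom n2 .$$
By the Cauchy–Schwarz inequality, $\sum_i\ell_i\le n\sqrt{|\Lambda|}\le\sqrt{2\delta}\,n^2$.

*Step 4: the other arrows and their demands span few triangles.* Let $H'$ consist of the arrows of $H\setminus Q$ that satisfy (5) and are critical for no pair in $\Lambda$. They have the following property:

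$(**)$ If $e$ and $e'=(a,b)$ are distinct arrows of $H'$, and $(u,a),(b,z)\in\Lambda$, then $e$ is not critical for $(u,z)$.

Indeed, there are directed paths from $u$ to $a$ and from $b$ to $z$ that avoid $e$, and $e'$ joins them.

By (5) and $(**)$, each $e\in H'$ is the only arrow of $H'$ that is critical for $d(e)$. In particular, $d$ is injective on $H'$. By $(*)$, $e$ is also critical for the pair $e$ itself, and clearly no other arrow is. Since $H'\cap Q=\emptyset$, the graph
$$\Gamma=H'\cup d(H')$$
is a disjoint union of the two-element sets $\{e,d(e)\}$. Each pair in $\Gamma$ has exactly one critical arrow in $H'$, namely the arrow $e$ of its own set.

Let $x<y<z$ span a triangle of $\Gamma$, and let $e\in H'$ be critical for $(x,z)$. Since $x\mapsto y\mapsto z$, the arrow $e$ is critical for $(x,y)$ or for $(y,z)$. So two sides of the triangle are $e$ and $d(e)$, and these determine it. Thus $\Gamma$ has at most $|H'|\le n^2$ triangles.

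It follows that some $F\in\mathcal F$ contains all but at most $\delta n^2$ pairs of $\Gamma$. Put
$$H''=\{e\in H':e\in F\text{ and }d(e)\in F\},\qquad \Delta=(H\setminus Q)\setminus H''.$$
By Steps 2, 3 and 4, $|\Delta|\le\eta n^2$.

*Step 5: counting.* Let $h$ be the binary entropy function. The triple $(\Lambda,\Delta,F)$ takes at most $2^{(2h(\eta)+\delta)n^2}$ values as $G$ varies.

Given this triple, form the bipartite graph with sides $C=F\setminus Q$ and $Z=F\cap Q$, in which $(a,b)\in C$ is adjacent to $(u,z)\in Z$ when $(u,a),(b,z)\in\Lambda$. It has $|F|$ vertices and does not otherwise depend on $G$. For $e\in H''$, the vertex $d(e)$ is adjacent to $e$ by (5). It is adjacent to no other member of $H''$, by $(**)$. So $H''$ is irredundant, and by Lemma 3 there are at most $3^{|F|/3}$ possibilities for it.

By Step 1, the set $H''\cup\Delta=H\setminus Q$ determines $G$. The number of minimal members of $\mathcal I(G_0,Q)$ is therefore at most
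$$2^{(2h(\eta)+\delta)n^2}\cdot3^{(1/12+\delta/3)n^2}.$$
Since $\delta$ can be taken arbitrarily small, the theorem follows. □

**Corollary 1** *Over all a-graphoids on $n$ logically independent variables, the maximum of each of the following quantities is $3^{n^2/12+o(n^2)}$:*

1. *the number of minimal I-maps compatible with a prescribed ordering;*
2. *the total number of minimal I-maps;*
3. *the number of distinct models $\mathcal M_G$, where $G$ is an optimal I-map.*

*The same holds for the maxima over a-graphoids that are cs-independence models.*

**Proof:** Theorem 2 gives the three lower bounds, and Theorem 3 the first two upper bounds. An optimal I-map $G$ contains a minimal I-map $G'$. Then $\mathcal M_G\subseteq\mathcal M_{G'}$, and optimality forces equality. This gives the third upper bound. □

## 6 The role of reverse weak union

Reverse weak union was used in Lemma 2 and in (4). The next example shows that Theorem 3 fails without it, by as much as is possible in the exponent.

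**Theorem 4** *There are cs-independence models of $n$ three-valued logically independent variables that satisfy all the a-graphoid rules except reverse weak union and have $2^{n^2/2-O(n^{3/2}\log n)}$ minimal forward I-maps.*

**Proof:** Put $s=2\lceil\sqrt n/2\rceil$ and $k=\lfloor n/(s+1)\rfloor$. The ordering begins with vertices $h_1,\dots,h_k$, followed by layers $V_1,\dots,V_k$ of $s$ vertices each. Any remaining vertices will be isolated.

Write $E_j=V_1\cup\dots\cup V_{j-1}$. Set $f_{h_j}(N)=1$ if $N$ meets $E_j$ and $|N\cap V_j|>s/2$, and $f_{h_j}(N)=0$ otherwise. All the other functions $f_u$ are zero. We use the model $\mathcal M_f$ of Lemma 1.

For each $j$ and each $w\in E_j$, choose a set $\sigma(w,j)\subseteq V_j$ of size $s/2$. Let $G_\sigma$ have the arrows $h_j\to t$ for $t\in V_j$, and $w\to t$ for $t\in\sigma(w,j)$.

*The graph $G_\sigma$ is an I-map.* Let $(U,W|S)\notin\mathcal M_f$. The functions are monotone, so there are $h_j\in U$ and $N\subseteq W\cup S$ with $f_{h_j}(N)=1$ and $f_{h_j}(N\setminus W)=0$. If $W$ meets $V_j$, an arrow joins $U$ to $W$. Otherwise $S$ contains more than half of $V_j$, and there is some $w\in W\cap E_j$. Choose $t\in S\cap\sigma(w,j)$. The path $h_j\to t\leftarrow w$ is not blocked. In both cases $G_\sigma$ does not represent the statement.

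*No arrow between layers can be deleted.* Delete $w\to t$, where $t\in\sigma(w,j)$, and put
$$T=(V_j\setminus\sigma(w,j))\cup t,\qquad S=T\cup(E_j\setminus w).$$
Taking $N=T\cup w$ shows that $(h_j,w|S)\notin\mathcal M_f$. We check that the new graph represents this statement.

A path from $h_j$ to $w$ starts with an arrow into $V_j$. Since $w$ precedes $V_j$, the path has a first collider $c$, which lies in $V_j$ or in a later layer. If $c\notin T$, then $c$ has no descendant in $S$, and the path is blocked. If $c\in T$, the next vertex is a parent of $c$ in $E_j$. It is not $w$, because $w$ now has no child in $T$. So it is an inner vertex that lies in $S$, and it blocks the path.

Consequently, every minimal I-map contained in $G_\sigma$ keeps all the arrows between layers. Different choices of $\sigma$ thus give different minimal I-maps. Their number is at least
$$\binom{s}{s/2}^{sk(k-1)/2}\ \ge\ \Bigl(\frac{2^s}{s+1}\Bigr)^{sk(k-1)/2}=2^{\,n^2/2-O(n^{3/2}\log n)},$$
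since $s$ and $k$ are $\sqrt n+O(1)$. For large $n$, Theorem 3 shows that reverse weak union does fail in this model. □

## 7 Conclusions

For logically independent variables, the largest number of minimal I-maps compatible with one ordering is $1$ for graphoids and $3^{n^2/12+o(n^2)}$ for a-graphoids. It is $2^{n^2/2-o(n^2)}$ when reverse weak union is not required. The last two values are attained by coherent conditional probabilities.

The ordering method of [19] can therefore be improved up to a precise point. From $O(n^2)$ statements one obtains an implicit description of all the I-maps of an a-graphoid for a given ordering. But a list that contains every optimal representation may need $3^{\lfloor n^2/12\rfloor}$ graphs, so no choice of one graph per ordering can provide it.

Two questions remain open. Our upper bound does not cover l-graphs with logical components, and we do not know whether logical constraints change the constant. Also, its error term comes from the removal lemma, and we do not know whether it can be reduced to $O(n\log n)$.
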